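\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title[The valleys detected by $SL(\alpha)$]{The density valleys detected by $\alpha$-unchaining single linkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far the unchaining properties of the hierarchical clustering methods $SL(\alpha)$ and $SL^*(\alpha)$ extend on the real line. On a large random sample from a generic positive density on an interval, the separations that persist up to a fixed small height are exactly the valleys where the density drops by a factor greater than $\alpha$. In particular, $SL(1)$ recovers all the modes. On $n$ uniform points and for $\alpha\geq2$, the height of the dendrogram is asymptotic to $\log n/(\kappa_\alpha n)$ with an explicit constant $\kappa_\alpha$. For $\alpha=1$ it is larger by a power of $n$.
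\end{abstract}

\maketitle

\begin{footnotesize}
Keywords: Hierarchical clustering, chaining effect, Rips complex, modal clustering.

MSC: 62H30, 60D05, 60F10.
\end{footnotesize}

\tableofcontents

\section{Introduction}

The \emph{valleys} of a probability density on an interval are its interior local minima. They divide the interval into pieces with one mode each, and these pieces are a standard notion of the clusters of the distribution. See \cite{Ch}. One may therefore ask which valleys a hierarchical clustering method finds in a large sample.

Hartigan, see \cite{H}, proved that on the line single linkage keeps different regions of high density apart at suitable heights. However, for a positive density these heights tend to zero. Carlsson and M\'emoli, see \cite{CM}, showed that the limit of the single linkage dendrogram depends only on the support of the distribution. The usual remedy is to estimate the density, with a smoothing parameter adjusted to the sample size. This is the approach of Chaudhuri and Dasgupta, \cite{CD}, and of Chazal, Guibas, Oudot and Skraba, \cite{CGOS}, whose algorithm retains the modes with prominence above a given threshold.

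Mart\'inez-P\'erez, see \cite{M1}, proposed two methods, $SL(\alpha)$ and $SL^*(\alpha)$, which use only the distances and a fixed integer $\alpha$. Two blocks are kept apart while each of them contains a simplex of the Rips complex whose dimension exceeds $\alpha$ times that of every simplex joining them. He proved that $SL(\alpha)$ separates two dense blocks joined by a single edge, and that $SL^*(\alpha)$ also separates blocks joined by a path of small blocks. Stability and other formal properties are studied in \cite{M2,M3}. These results do not say what happens in a valley of positive density, where at any fixed scale the number of joining edges is quadratic in the sample size. We know of no published result on this question.

Our aim is to answer it on the line, for every $\alpha$. We prove that a valley is detected, up to a height independent of the sample size, if the density rises by a factor greater than $\alpha$ on both sides before falling below its value at the valley. We also prove that nothing else is detected, so the factor $\alpha$ cannot be improved. See Theorem \ref{main}. Thus the methods select the modes of the logarithm of the density whose prominence, in the sense of \cite{CGOS}, exceeds $\log\alpha$. In particular, $SL(1)$ selects all of them.

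The threshold is easy to guess, because the dimension of a large simplex measures mass. The difficulty is that merges are irreversible. A separation seen at a fixed height must have survived all the smaller scales, at which dimensions are dominated by noise. In fact, the conclusion is false for the regularly placed quantiles of the same density. See Example \ref{quantiles}. The proof shows that rare fluctuations of the sample create long-lived separations, and that one of them is eventually caught in each deep valley.

The same analysis gives lower bounds on the height to which the methods separate data without any cluster structure. For $\alpha\geq 2$ we find this height asymptotically. For example, for $SL(2)$ it is about $11.6$ times that of single linkage. For $SL(1)$ the ratio is at least a power of the sample size. See Corollaries \ref{height2} and \ref{height1}.

The paper is arranged as follows. Section \ref{background} recalls the methods and some tools from probability. Section \ref{line} describes how the methods act on subsets of the line. Section \ref{valleys} states the main theorem and gives two examples. The proof is given in Section \ref{two} for $\alpha\geq2$ and, by a different argument, in Section \ref{one} for $\alpha=1$. Section \ref{discussion} lists what remains open.

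\section{Background and notation}\label{background}

Let $X$ be a finite metric space and let $0=t_0<t_1<\cdots$ be its distances. For $B\subset X$, the simplices of the Rips complex $F_t(B)$ are the nonempty subsets of $B$ of diameter at most $t$. A simplex with $k+1$ points has dimension $k$. We write $m_t(B)=\dim F_t(B)$.

Fix an integer $\alpha\geq1$. The dendrogram $\theta_\alpha$ of $SL(\alpha)$, \cite[Section 4]{M1}, is constant on each $[t_i,t_{i+1})$, and $\theta_\alpha(0)$ consists of singletons. The graph $G_\alpha^{t_i}$ has the blocks of $\theta_\alpha(t_{i-1})$ as vertices. Two blocks $A,B$ are adjacent in it if some $\Delta\in F_{t_i}(A\cup B)$ meets both and satisfies
\[\alpha\dim\Delta\geq\min\{m_{t_i}(A),m_{t_i}(B)\}.\]
Merging each connected component gives $\theta_\alpha(t_i)$. We refer to $t$ as height or as time. The \emph{height of the dendrogram} is $\operatorname{ht}_\alpha(X)=\min\{t:\theta_\alpha(t)=\{X\}\}$.

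The dendrogram $\theta^*_\alpha$ of $SL^*(\alpha)$, \cite[Section 5]{M1}, uses the same rule for edges. A block is \emph{big} if $\alpha$ times its cardinality is at least the largest cardinality in its component, and \emph{small} otherwise. Adjacent big blocks are merged. A component of small blocks is attached to a component of big blocks if it is adjacent to that one only.

\medskip
\textbf{Notation.} Throughout, $f\colon[0,1]\to(0,\infty)$ is a $C^1$ probability density, $X_n$ is a set of $n$ independent points with density $f$, and $\Pi_n$ is a Poisson process with intensity $nf$. The number of points in a set $J$ is $N(J)$. We put
\[L=\log n,\qquad H(y)=y\log y-y+1,\qquad H(0)=1.\]
An event holds \emph{whp} if its probability tends to $1$ as $n\to\infty$. The letters $c,C$ denote positive constants independent of $n$.

We use the following standard facts. See \cite{P} for tail bounds and \cite{LP} for (P4).

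\begin{itemize}
\item[(P1)] Whp every interval $J\subset[0,1]$ satisfies
\[\Big|N(J)-n\int_Jf\Big|\leq C\big(\sqrt{n|J|L}+L\big).\]
This is Bernstein's inequality with a union bound over a grid of mesh $1/n$. In particular, consecutive points are at distance $O(L/n)$.

\item[(P2)] If $Z$ is binomial or Poisson with mean at most $\mu$, and $y>1$, then $\Prob(Z\geq y\mu)\leq e^{-H(y)\mu}$. If $Z$ is Poisson with mean $\mu\to\infty$, this probability is $e^{-(H(y)+o(1))\mu}$.

\item[(P3)] For every event $E$, $\Prob(X_n\in E)\leq C\sqrt n\,\Prob(\Pi_n\in E)$, because $X_n$ is $\Pi_n$ conditioned to have $n$ points. If $E$ depends only on the points in an interval of mass at most $1/2$, the factor $\sqrt n$ can be dropped, because the number of points of $\Pi_n$ outside that interval takes each value with probability $O(n^{-1/2})$. Covering $[0,1]$ by three overlapping intervals, we see that a local configuration of length $o(1)$ which whp occurs nowhere in $\Pi_n$ also whp occurs nowhere in $X_n$.

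\item[(P4)] (Mecke formula.) Pairs $p<q$ of consecutive points of $\Pi_n$ have intensity $n^2f(p)f(q)\exp(-n\int_p^qf)$, and given such a pair the other points form a Poisson process of intensity $nf$ outside $[p,q]$. (Harris--FKG inequality.) An increasing event and a decreasing event of a Poisson process are nonpositively correlated.

\item[(P5)] Let $P,Q$ be the laws of Poisson processes on a bounded interval with intensities $\lambda$ and $\varphi\lambda$. The relative entropy of $Q$ with respect to $P$ is $\int\lambda H(\varphi)$. Hence
\[P(E)\geq\exp\Big(-\frac{\log2+\int\lambda H(\varphi)}{Q(E)}\Big).\]
\end{itemize}

To \emph{rescale at $x_0$} means to move the origin to $x_0$ and multiply lengths and times by $nf(x_0)$. The intensity of $\Pi_n$ at $x$ is then $1+O(|x|/n)$.

\section{$SL(\alpha)$ and $SL^*(\alpha)$ on the line}\label{line}

In this section $X\subset\mathbb{R}$ is a finite set in which different pairs of points have different distances. Almost surely $X_n$ is such a set.

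\begin{defn}
A \textbf{gap} is a pair $g=(p,q)$ of consecutive points of $X$, with $p<q$. Its position is $p$, and we write $f(g)=f(p)$. It lies in a set if $[p,q]$ does. Let $\sigma_t(g)$ be the largest dimension of a simplex of $F_t(X)$ containing $p$ and $q$, with $\sigma_t(g)=-1$ if $q-p>t$.

The gap is a \textbf{cut} of $\theta_\alpha(t)$ if $p$ and $q$ lie in different blocks. It \textbf{dies} at the first time at which it is not a cut.
\end{defn}

Notice that a simplex with points on both sides of $g$ remains a simplex when $p$ and $q$ are added. Its dimension is therefore at most $\sigma_t(g)$.

\begin{prop}\label{structure}
The following hold for every $t\geq0$.
\begin{itemize}
\item[a)] The blocks of $\theta_\alpha(t)$ consist of consecutive points, and $\theta^*_\alpha(t)=\theta_\alpha(t)$.
\item[b)] If $g=(p,q)$ is a cut of $\theta_\alpha(t)$, with the block $A$ on its left and the block $B$ on its right, then $\alpha\sigma_t(g)<\min\{m_t(A),m_t(B)\}$.
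\item[c)] In this situation $\min A<q-t$ and $\max B>p+t$. In particular, the positions of different cuts are more than $t$ apart.
\item[d)] At most one cut dies at time $t$. If $g=(p,q)$ does, then $q-p\leq t$, and one of the two blocks next to $g$ just before time $t$, say $B$, satisfies $m_t(B)\leq\alpha\sigma_t(g)$.
\end{itemize}
\end{prop}

\begin{proof}
First, b) implies c). If $\max B\leq p+t$, then $B\cup\{p\}$ is a simplex and $\sigma_t(g)>m_t(B)$. The same argument applies to $A$.

It suffices to prove the other statements at the times $t_i$. They hold at $t_0$. Suppose that they hold at $t_{i-1}$. No block of $\theta_\alpha(t_{i-1})$ lies strictly between two points at distance at most $t_i$. Otherwise that block and the point preceding it would have diameter less than $t_i$, hence at most $t_{i-1}$, contrary to c). Therefore the edges of $G^{t_i}_\alpha$ join only consecutive blocks, and two consecutive blocks are joined exactly when the inequality in b) fails for them at $t_i$.

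Let $u<w$ be the pair at distance $t_i$. Every new simplex lies in $[u,w]$, and this interval contains at most one cut. For all other cuts $\sigma$ is unchanged. The right side of b) does not decrease when time passes or blocks grow, so these cuts still satisfy b). Thus $G^{t_i}_\alpha$ has at most one edge. Both methods contract it, since at least one of its ends is big. This proves a), b) and d) at $t_i$.
\end{proof}

From now on we only mention $\theta_\alpha$.

\begin{defn}
Let $g$ die at time $t$ and choose $B$ as in Proposition \ref{structure} d). The gap at the other end of $B$, if there is one, is the \textbf{successor} of $g$.

A gap $g$ in an interval $I$ is \textbf{sheltered in $I$ at time $t$} if, on each side of $g$, the interval $I$ contains a simplex of $F_t(X)$ of dimension greater than $\alpha\sigma_t(g)$.
\end{defn}

\begin{lemma}\label{descent}
Let $g=(p,q)$ die at time $t$, and let $B$ be as above.
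\begin{itemize}
\item[a)] The successor $g'$, if it exists, is a cut of $\theta_\alpha(t)$, and $\sigma_t(g')<\sigma_t(g)$.
\item[b)] Every simplex of $F_t(X)$ which meets $B$ has dimension at most $\alpha\sigma_t(g)$.
\item[c)] If $g$ is sheltered in $I$ at time $t$, then its successor exists and lies in $I$.
\item[d)] One of $[p+t,p+2t]$ and $[q-2t,q-t]$ contains at most $\alpha\sigma_t(g)+1$ points.
\end{itemize}
\end{lemma}

\begin{proof}
The cut $g'$ does not die at time $t$, so $\alpha\sigma_t(g')<m_t(B)\leq\alpha\sigma_t(g)$. This is a). A simplex which meets $B$ is contained in $B$, or has points on both sides of $g$ or of $g'$. This gives b). In c), the sheltering simplex on the side of $B$ cannot meet $B$, so it lies beyond $B$.

For d), suppose that $B$ is on the right of $g$. We have $q\leq p+t\leq\max B$, by Proposition \ref{structure} d), and c) applied at times tending to $t$ from below. Hence the points of $[p+t,p+2t]$, if any, form a simplex which meets $B$.
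\end{proof}

\section{Chaining through a valley}\label{valleys}

\begin{defn}
A \textbf{valley} of $f$ is a local minimum point $v\in(0,1)$. Its \textbf{depth} is
\[D(v)=\sup\frac{\min\{f(x_-),f(x_+)\}}{f(v)},\]
where the supremum is over all $x_-<v<x_+$ such that $f\geq f(v)$ on $[x_-,x_+]$. The valley is \textbf{$\alpha$-deep} if $D(v)>\alpha$.

The density is \textbf{$\alpha$-generic} if $f'$ has finitely many zeros, $f$ takes different values at different valleys, and no valley has depth exactly $\alpha$.
\end{defn}

If $f'$ has finitely many zeros, every valley is $1$-deep.

\begin{theorem}\label{main}
Let $\alpha\geq1$, let $f$ be $\alpha$-generic and let $v_1<\cdots<v_k$ be its $\alpha$-deep valleys, $k\geq0$. There is $t_*>0$ such that for every $t\in(0,t_*]$ and every $\delta>0$ the following holds whp. The partition $\theta_\alpha(t)=\theta^*_\alpha(t)$ of $X_n$ has exactly $k$ cuts, and the $j$-th cut is within $\delta$ of $v_j$.

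If $\alpha\geq2$, there is $K=K(f,\alpha)$ such that whp this holds simultaneously for all $t\in[K\log n/n,\,t_*]$.
\end{theorem}

\begin{example}
Let $f(x)=1+s\cos2\pi x$ with $0<s<1$. The only valley is $1/2$, and its depth is $(1+s)/(1-s)$. If $s>(\alpha-1)/(\alpha+1)$, then whp the sample is split near $1/2$ up to a height independent of $n$. If $s<(\alpha-1)/(\alpha+1)$, then whp the whole dendrogram has height $O(\log n/n)$.
\end{example}

\begin{example}\label{quantiles}
Suppose that $\max f<(\alpha+1)\min f$, which is compatible with the existence of $\alpha$-deep valleys. Let $X=\{x_1,\dots,x_n\}$, where $\int_0^{x_i}f=i/n$. The gaps have lengths between $1/(n\max f)$ and $1/(n\min f)$. For $t\leq1/(n\min f)$ every simplex of $F_t(X)$ therefore has dimension at most $\alpha$, and a single edge suffices to merge two blocks. Thus $SL(\alpha)$ agrees with single linkage on $X$, and $\operatorname{ht}_\alpha(X)\leq1/(n\min f)$. So Theorem \ref{main} does not follow from the convergence of the empirical distribution.
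\end{example}

\section{Unchaining properties of $SL(\alpha)$ for $\alpha\geq2$}\label{two}

In this section $\alpha\geq2$. For $0<y\leq1$ let
\[\Phi(y)=\begin{cases}1-2y\log2,& y\leq1/2,\\ 2H(y),& y\geq1/2.\end{cases}\]
On $[1/\alpha,1]$ the function $H(\alpha y)$ increases from $0$ and $\Phi(y)$ decreases to $0$. Hence there is a unique $a\in(1/\alpha,1)$ with
\[H(\alpha a)=\Phi(a)=:\kappa=\kappa_\alpha.\]
Put $z=\max\{a,1/2\}$ and $b=2\log(1/z)>0$. A direct computation gives
\begin{equation}\label{identities}
2(1-z)=\kappa+ab,\qquad \Big(1-\frac az\Big)+\frac{2a}zH(z)=\kappa.
\end{equation}

We show that cuts abound near $x$ until time $L/(\kappa nf(x))$, approximately. The last of them are such rare fluctuations that none has a further atypical feature. This will determine their values of $\sigma_t$ at later times.

For a gap $g=(p,q)$ let $S_t(g)=N((q,p+t])+N([q-t,p))$, which is $0$ if $q-p>t$. Clearly,
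\begin{equation}\label{S}
\sigma_t(g)\geq S_t(g)/2-1.
\end{equation}

\begin{lemma}\label{low}
Let $1\leq\mu=O(L)$, $y\geq0$ and $t(g)=\mu/(nf(g))$, and let $U$ be an interval. The expected number of gaps $g=(p,q)$ of $\Pi_n$ with $p\in U$, $q-t(g)\geq0$, $p+t(g)\leq1$ and $S_{t(g)}(g)\leq2y\mu$ is at most
\[Cn|U|\,\mu\,e^{-\mu(\kappa+(a-y)b)}.\]
\end{lemma}

\begin{proof}
We use (P4). Fix $p$ and write $t=t(g)$, $w=q-p$. If $w\leq t$, then $S_t$ is Poisson with mean $2nf(p)(t-w)+o(1)$, and $\Prob(S_t\leq2y\mu)\leq e^{yb\mu}\E z^{S_t}$. Since $2(1-z)\leq1$,
\[e^{-n\int_p^qf}\,\E z^{S_t}\leq Ce^{-nf(p)(w+2(1-z)(t-w))}\leq Ce^{-2(1-z)\mu}.\]
Integration against $nf(q)\,dq$ over $w\leq t$ gives a factor $O(\mu)$. The range $w>t$ contributes at most $Ce^{-\mu}\leq Ce^{-2(1-z)\mu}$. Now integrate over $p$ and use \eqref{identities}.
\end{proof}

The next lemma is the usual upper bound for scan statistics. See \cite[Chapter 6]{P}.

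\begin{lemma}\label{high}
If $y>1$ and $\liminf H(y)\mu/L>1$, then whp every interval $J$ with $n\int_Jf\leq\mu$ contains at most $y\mu+1$ points of $X_n$.
\end{lemma}

\begin{proof}
We may assume that $J$ starts at a sample point. By (P2), the probability of failure is at most $ne^{-H(y)\mu}$.
\end{proof}

\begin{prop}\label{existence}
Let $0<\eta<1$ and let $U\subset[0,1]$ be a closed interval of positive length. Whp $\theta_\alpha(t)$ has a cut in $U$ for $t=(1-\eta)L/(\kappa n\max_Uf)$.
\end{prop}

\begin{proof}
We may shrink $U$ so that its mass is at most $1/2$. We describe a configuration inside $U$ which forces a cut. By (P3), it suffices to find it in $\Pi_n$.

Put $\mu=(1-\eta)L/\kappa$. By \eqref{identities} we can choose $\omega\in(1-a/z,1)$ with
\[\kappa':=\omega+2(1-\omega)H(z)<\kappa/(1-\eta).\]
Choose $y$ with $\max\{z(1-\omega),1/\alpha\}<y<a$. Rescale at a point $x_0$ in the middle third of $U$. For $|x|=O(e^{\kappa\mu})=O(n^{1-\eta})$ the intensity is $1+O(n^{-\eta})$. Let $\varphi(x)$ be $0$ for $|x|<\omega\mu/2$, let it be $z$ for $\omega\mu/2\leq|x|\leq\mu-\omega\mu/2$, and let it be $1$ elsewhere.

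Call $x_0$ \emph{thin} if there is no point with $|x|<\omega\mu/2$, and $|N(J)-\int_J\varphi|\leq\mu^{2/3}$ for every interval $J\subset[-\mu,\mu]$. If the intensity is multiplied by $\varphi$, this holds whp by Kolmogorov's maximal inequality. By (P5), $x_0$ is thin with probability at least $e^{-(\kappa'+o(1))\mu}\geq n^{c-1}$.

Let $I_r=[-e^{\kappa r},e^{\kappa r}]$. Call $x_0$ \emph{protected} if, for all $r\in[\omega\mu,\mu]$:
\begin{itemize}
\item[i)] $|N(J)-|J||\leq\mu^{2/3}$ for every interval $J\subset\{\mu<|x|\leq4\mu\}$;
\item[ii)] each half of $I_r\setminus[-\mu,\mu]$ contains a simplex of $F_r$ of dimension greater than $\alpha yr$;
\item[iii)] every gap lying in $I_r\setminus(-3\mu,3\mu)$ has $\sigma_r>yr$.
\end{itemize}
This event depends only on the points outside $[-\mu,\mu]$, so it is independent of thinness. Its probability is $1-o(1)$, uniformly in $x_0$. Indeed, i) follows from the maximal inequality. For the other two conditions, treat together all $r\in[j+1,j+2]$, where $j$ is an integer. In ii) there are at least $ce^{\kappa j}/j$ disjoint intervals of length $j$ on each side. Each contains enough points with probability $e^{-(H(\alpha y)+o(1))j}$, and $H(\alpha y)<\kappa$. In iii), by \eqref{S} and Lemma \ref{low} with $j$ and $y+3/j$ in place of $\mu$ and $y$, the expected number of exceptions is $O(je^{-(a-y)bj})$. Both failure probabilities remain $o(1)$ when summed over $j$.

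Choose at least $cn/L$ points $x_0$ whose intervals $[-\mu,\mu]$ are disjoint. The number of thin ones is a sum of independent indicators with mean $M\to\infty$, so whp it is at least $M/2$. The expected number of those which are thin and not protected is $o(M)$. Hence whp some $x_0$ is thin and protected.

Let $g$ be the gap containing such a point. Its length is at least $\omega\mu$, so it cannot die before time $\omega\mu$. For $r\in[\omega\mu,\mu]$, thinness gives
\[\sigma_r(g)\leq z(r-\omega\mu)+\mu^{2/3}\leq z(1-\omega)r+\mu^{2/3}<yr.\]
By ii), $g$ is sheltered in $I_r$ at time $r$. Every other gap $g'=(p',q')$ in $I_r$ has $\sigma_r(g')>yr$. To see this, suppose that $g'$ is on the right of $g$. If $p'\geq3\mu$, use iii). Otherwise $[p',p'+r]$ contains at least $zr-2\mu^{2/3}>yr+2$ points. By Lemma \ref{descent} a) and c), $g$ does not die at time $r$. So $g$ is a cut at time $\mu$, which in the original units is $\mu/(nf(x_0))\geq t$.
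\end{proof}

Divide $[0,1]$ into $j$ equal intervals, apply Proposition \ref{existence} to each with $\eta=1/j$, and let $j\to\infty$ slowly. We obtain sequences $\mu_n=(1-o(1))L/\kappa$ and $\delta_n\to0$ such that, with $T(x)=\mu_n/(nf(x))$, whp
\begin{equation}\label{dense}
\theta_\alpha(T(x))\text{ has at least two cuts within }\delta_n\text{ of }x,\text{ for every }x\in[0,1].
\end{equation}
For $g=(p,q)$ we write $T(g)=T(p)$.

\begin{prop}\label{extinction}
Let $\beta>1$. Whp no gap $g$ is a cut of $\theta_\alpha(\beta T(g))$ next to a block on whose convex hull $f\leq f(g)$.
\end{prop}

\begin{proof}
Put $\mu=\beta\mu_n$ and $t=\beta T(g)$. Choose $y>a$ with $\beta(\kappa+(a-y)b)>\kappa$. A cut of $\theta_\alpha(t)$ satisfies $q-t\geq0$ and $p+t\leq1$ by Proposition \ref{structure} c). By Lemma \ref{low}, (P3) and \eqref{S}, whp every such cut has $\sigma_t(g)\geq y\mu-1$. Since $H(\alpha a)\mu/L\to\beta$, Lemma \ref{high} shows that whp every block $B$ as in the statement has $m_t(B)\leq\alpha a\mu$. These bounds contradict Proposition \ref{structure} b).
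\end{proof}

Taking $f\equiv1$ in Propositions \ref{existence} and \ref{extinction} gives the following.

\begin{cor}\label{height2}
For uniform samples and $\alpha\geq2$,
\[\frac{n\operatorname{ht}_\alpha(X_n)}{\log n}\longrightarrow\frac1{\kappa_\alpha}\quad\text{in probability.}\]
\end{cor}

\begin{example}
For $\alpha=2$ the equation for $a$ reduces to $2a\log2=1$. For $\alpha\geq4$ its solution is $a=e\,4^{-1/\alpha}/\alpha<1/2$. Thus
\[\kappa_2=1-\frac{1+\log\log2}{\log2}=0.08607\ldots,\qquad \kappa_\alpha=1-\frac{e\log4}{\alpha\,4^{1/\alpha}}\quad(\alpha\geq4).\]
For single linkage the height is the longest gap, and the corresponding limit is well known to be $1$.
\end{example}

\begin{prop}\label{future}
Let $\eps>0$ and let $I\subset(0,1)$ be a compact interval. Whp every gap $g$ in $I$ which is a cut of $\theta_\alpha(T(g))$ satisfies
\[\big|\sigma_t(g)-ntf(g)+(1-a)\mu_n\big|\leq\eps nt\qquad\text{for all }t\in[T(g),L^2/n].\]
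\end{prop}

\begin{proof}
Write $T=T(g)$ and $\mu=\mu_n=nTf(g)$. Call a gap $g=(p,q)$ in $I$ with $q-p\leq T$ \emph{irregular} if, for some $t\in[T,L^2/n]$, one of the following occurs:
\begin{itemize}
\item[i)] some interval $J\subset[p-t,p+t]$ has $N(J)>nf(g)|J|+\eps nt/4$;
\item[ii)] $S_t(g)-S_T(g)<2nf(g)(t-T)-\eps nt/2$.
\end{itemize}
In $\Pi_n$, given the gap $(p,q)$, each of these events has probability at most $n^{-c_1}$, where $c_1=c_1(\eps)>0$. This follows from Chernoff bounds and a union bound over a grid of mesh $1/n$, because $nT\geq cL$ and the grid gives only $L^{O(1)}$ cases.

Choose $\zeta\in(0,a)$ so small that $\zeta b/\kappa<c_1$ and $\zeta\max f\leq\eps/4$. Call $g$ \emph{low} if $S_T(g)\leq2(a+\zeta)\mu$. By Lemma \ref{low}, the expected number of low gaps in $I$ is at most $n^{\zeta b/\kappa+o(1)}$. Given the gap, being low is a decreasing event, i) is an increasing event, and ii) is independent of being low. By (P4), the expected number of low irregular gaps tends to $0$. Lemma \ref{low} also shows that whp every gap in $I$ has $S_T(g)>2(a-\zeta)\mu$, and in particular $q-p\leq T$. By (P3), whp $X_n$ has this last property and has no low irregular gap.

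Now let $g$ be a cut of $\theta_\alpha(T)$. By \eqref{dense}, a block $B$ next to $g$ lies within $o(1)$ of $g$. Lemma \ref{high} gives, whp for all such $g$,
\[m_T(B)\leq\alpha(a+\zeta/2)(1+o(1))\mu.\]
By Proposition \ref{structure} b), $\sigma_T(g)\leq(a+\zeta)\mu-1$. So $g$ is low, by \eqref{S}, and hence it is not irregular. Consequently,
\[\sigma_t(g)\geq S_t(g)/2-1\geq(a-\zeta)\mu+nf(g)(t-T)-\eps nt/4-1.\]
On the other hand, an interval of length $t$ containing $g$ consists of an interval of length $T$ containing $g$ and at most two intervals of total length $t-T$. Therefore
\[\sigma_t(g)\leq(a+\zeta)\mu+nf(g)(t-T)+\eps nt/2.\]
Since $\zeta\mu\leq\eps nt/4$, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $\alpha\geq2$]
We may assume that $\delta$ is small. All the statements below hold whp.

\emph{Step 1: $\theta_\alpha(L^2/n)$ has a cut within $\delta$ of each $\alpha$-deep valley $v$.}
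Since the valleys have different values, there is an interval $I=[x_-,x_+]\subset(0,1)$ around $v$ with $f(x_\pm)>\alpha f(v)$ and $f>f(v)$ on $I\setminus\{v\}$. Choose $\delta_0$ such that $[v-\delta_0,v+\delta_0]\subset I$ and $f$ is monotone on each half of this interval. Choose $c_0>0$ such that $f\geq f(v)+c_0$ on the rest of $I$. We take $\delta<\delta_0$ and $\eps>0$ so small that, for $|x-v|\leq\delta$,
\begin{equation}\label{margin}
f(x)+2\eps<f(v)+c_0,\qquad \alpha(f(x)+\eps)<f(x_\pm)-\eps.
\end{equation}

By \eqref{dense}, $\theta_\alpha(T(v))$ has a cut within $\delta_n$ of $v$. It has no cut $g$ at distance between $\delta$ and $\delta_0$ from $v$. Indeed, such a cut would satisfy $f(g)\geq\beta f(v)$ for a constant $\beta>1$, so that $\beta T(g)\leq T(v)$. At time $\beta T(g)$, its block on the side of $v$ would lie between $g$ and the cut near $v$, where $f\leq f(g)$. This contradicts Proposition \ref{extinction}.

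Suppose that a cut $g$ within $\delta$ of $v$ dies at a time $t\in(T(v),L^2/n]$. Since $T(x)\leq T(v)$ on $I$, Proposition \ref{future} applies to all the cuts of $\theta_\alpha(T(v))$ in $I$. In particular, $\sigma_t(g)\leq nt(f(g)+\eps)$. By Chernoff bounds, for all these $t$ the intervals $[x_-,x_-+t]$ and $[x_+-t,x_+]$ contain simplices of dimension at least $nt(f(x_\pm)-\eps)$. By \eqref{margin}, $g$ is sheltered in $I$. Hence it has a successor $g'$ in $I$, with $\sigma_t(g')<\sigma_t(g)$. Proposition \ref{future} now gives
\[f(g')<f(g)+2\eps<f(v)+c_0.\]
So $g'$ is within $\delta_0$ of $v$, and therefore within $\delta$. Thus some cut remains within $\delta$ of $v$ up to time $L^2/n$. Choose one such cut $g_j$ for each $v_j$.

\emph{Step 2: for large $K$, the only cuts of $\theta_\alpha(KL/n)$ are $g_1,\dots,g_k$.}
Choose $\alpha'\in(1,\alpha)$ such that no valley has depth in $[\alpha',\alpha]$. Let $t=KL/n$, let $g=(p,q)$ be a cut of $\theta_\alpha(t)$ and let $B$ be a block next to it. By (P1),
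\[\sigma_t(g)\geq N([p,p+t])-1\geq nt(f(g)-\eps'),\qquad m_t(B)\leq nt\Big(\max_{\operatorname{conv}B}f+\eps'\Big),\]
where $\eps'$ can be made arbitrarily small by taking $K$ large. By Proposition \ref{structure} b), the convex hulls of the two blocks next to $g$ contain points $x_-<x_+$ with $f(x_\pm)>\alpha'f(g)$. A minimum point of $f$ on $[x_-,x_+]$ is then a valley of depth greater than $\alpha'$, so it is some $v_j$. Since $f(x_\pm)>\alpha'f(v_j)$, the distances $|x_\pm-v_j|$ are bounded below in terms of $f$ and $\alpha'$. For small $\delta$, the cut $g_j$ therefore lies in $[x_-,x_+]$. The only cut in this interval is $g$, so $g=g_j$.

\emph{Step 3: no $g_j$ dies in $[L^2/n,t_*]$.}
Between two consecutive $\alpha$-deep valleys, $f$ somewhere exceeds $\alpha$ times its value at either of them. This follows from the definition of depth for the higher of the two. Similarly, $f$ exceeds $\alpha f(v_1)$ somewhere before $v_1$, and $\alpha f(v_k)$ somewhere after $v_k$. So each block next to $g_j$ contains all the sample points of a fixed interval on which $f>\alpha f(v_j)+c$. For $t$ smaller than the lengths of these intervals, (P1) gives $m_t\geq nt(\alpha f(v_j)+c-o(1))$ for both blocks, while
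\[\sigma_t(g_j)\leq nt\big(f(v_j)+C\delta+Ct+o(1)\big).\]
If $t_*$ and $\delta$ are small in terms of $f$ and $\alpha$, Proposition \ref{structure} d) shows that $g_j$ does not die.
\end{proof}

\section{Unchaining properties of $SL(1)$}\label{one}

For $\alpha=1$ the equation for $a$ degenerates and gives $\kappa=0$. In fact, cuts now survive everywhere for a polynomially longer time.

\begin{prop}\label{seed}
There is an absolute constant $\gamma\in(0,1/4]$ such that, for every interval $U\subset[0,1]$ of positive length, whp $\theta_1(n^{\gamma-1})$ has a cut in $U$.
\end{prop}

\begin{proof}
As in Proposition \ref{existence}, it suffices to find in $\Pi_n$ a configuration inside $U$ which forces a cut. Put $R=n^{2\gamma}$ and rescale at a point of the middle third of $U$. For $x\geq0$ let $\psi(x)=\max\{0,x-100\sqrt x\}$. This function is convex and vanishes at $0$, so it is superadditive.

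Let $y_j=10^4\cdot4^j$. Consider the event $E$ that $[-y_0,y_0]$ is empty and that, for every $j$ with $y_j\leq2R$,
\[|N((y_j,x])-\psi(x)+\psi(y_j)|\leq3\sqrt{y_j}\qquad\text{for all }x\in[y_j,y_{j+1}],\]
together with the mirror images of these conditions. Under the intensity $\psi'$, the $j$-th condition has probability at least $2/3$ by Kolmogorov's inequality. Since $\psi'(x)=1-50/\sqrt x$ for $x>y_0$ and $R\leq\sqrt n$, the relative entropy on $[y_j,y_{j+1}]$ is bounded by an absolute constant for large $n$. By (P5), each condition has probability bounded below by an absolute constant. The conditions are independent, so $\Prob(E)\geq R^{-C_0}$ with $C_0$ absolute. There is room in $U$ for $cn/R$ independent trials. If $2\gamma(C_0+1)<1$, then whp one of them succeeds.

On $E$, both $N((0,x])$ and $N([-x,0))$ differ from $\psi(x)$ by at most $6\sqrt x$, for $0\leq x\leq2R$. Hence the gap $g=(p,q)$ containing $0$ satisfies $10^4<|p|,q\leq107^2$. Suppose that it dies at a time $r\leq R$. Then $r\geq q-p$, and superadditivity gives
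\[\sigma_r(g)+1\leq\psi(r)+6\sqrt{2r}\leq r-91\sqrt r.\]
Also $p+r\geq\max\{10^4,r/3\}$, so
\[N([p+r,p+2r])\geq r-100\big(\sqrt{4r/3}-\sqrt{r/3}\big)-12\sqrt{2r}\geq r-75\sqrt r.\]
The same bound holds for $[q-2r,q-r]$. This contradicts Lemma \ref{descent} d). Thus $g$ is a cut at time $R$, which exceeds $n^{\gamma-1}$ in the original units.
\end{proof}

\begin{cor}\label{height1}
For every positive $C^1$ density, and in particular for uniform samples, whp $\operatorname{ht}_1(X_n)\geq n^{\gamma-1}$.
\end{cor}

We shall start from a cut near a valley and follow its successors. Each step lowers $\sigma_t$, but the noise changes with $t$, so many steps might carry the cut uphill. We rule this out by showing that such a climb would produce too many nearly maximal counts.

Put $\tau=n^{\gamma-1}$, $\tau'=Ln^{-1/3}$ and $\eta=L^{-20}$. The \emph{grid times} are the numbers $\tau(1+\eta)^j\leq\tau'$, $j\geq0$. There are $O(L^{21})$ of them. For a grid time $s$ let
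\[h=\sqrt{ns}/L,\qquad \rho=\sqrt{\eta ns}\,L^{3/2}=hL^{-15/2},\qquad \Lambda=\lceil L^4\rceil.\]
The \emph{windows} at time $s$ are the intervals $W_i=[is/\Lambda,is/\Lambda+s)$ contained in $[0,1]$.

\begin{lemma}\label{nearmax}
Whp, for every grid time $s$ and every set $\mathcal{I}$ of consecutive indices, at most $\Lambda L^2$ indices $i\in\mathcal{I}$ satisfy $N(W_i)\geq\max_{j\in\mathcal{I}}N(W_j)-2h$.
\end{lemma}

\begin{proof}
In $\Pi_n$, the count $Z$ of a window is Poisson with a mean $\nu$ of order $ns\geq n^\gamma$. Choose $C$ with $\Prob(Z>\nu+C\sqrt{\nu L})\leq n^{-10}$ and put $d=\lceil2h\rceil+1$. For $0\leq j\leq\nu+C\sqrt{\nu L}$,
\[\frac{\Prob(Z=j)}{\Prob(Z=j+d)}\leq\Big(\frac{j+d}\nu\Big)^d\leq e^{O(L^{-1/2})}\leq2.\]
Hence $\Prob(Z\geq u-2h)\leq2\Prob(Z>u)+n^{-10}$ for every integer $u$.

Fix $s$, $\mathcal{I}$, an integer $u\in[0,n]$ and a residue class modulo $\Lambda$. The windows with indices in $\mathcal{I}$ and in this class are disjoint, so their counts $Z_i$ are independent. Consider the event that no $Z_i$ exceeds $u$, while more than $L^2$ of them are at least $u-2h$. If $\sum_i\Prob(Z_i>u)\geq10L$, the first requirement has probability at most $n^{-10}$. Otherwise $\sum_i\Prob(Z_i\geq u-2h)\leq21L$, and the second requirement has probability at most $n^{-10}$ by the Chernoff bound.

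There are $O(n^4)$ choices in all. By (P3), whp none of these events occurs for $X_n$. Now take $u=\max_{j\in\mathcal{I}}N(W_j)$ and sum over the residue classes.
\end{proof}

\begin{prop}\label{nodrift}
Suppose that $f'$ has finitely many zeros. For every valley $v$ and every $\delta>0$, whp $\theta_1(\tau')$ has a cut within $\delta$ of $v$.
\end{prop}

\begin{proof}
Let $I\subset(0,1)$ be a compact interval around $v$ containing no other zero of $f'$. Assume (P1) and the conclusion of Lemma \ref{nearmax}. For $t\leq2\tau'$ we have $nt^2=O(\sqrt{nt}\,L^{3/2})$. So, for gaps $g$ in $I$ and $\tau\leq t\leq2\tau'$,
\begin{equation}\label{level}
\sigma_t(g)=ntf(g)+O(\sqrt{nt}\,L^{3/2}).
\end{equation}
Let $s$ be a grid time and $s\leq t\leq(1+\eta)s$. An interval of length $s$ containing $g$ can be extended to one of length $t$. An interval of length $t$ containing $g$ can be shortened to one of length $s$ containing $g$. In both cases the difference consists of at most two intervals of total length $t-s$. Hence
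\[\sigma_t(g)-\sigma_s(g)=n(t-s)f(g)+O\big(\eta ns^2+\sqrt{\eta nsL}+L\big),\]
and with \eqref{level} this gives
\begin{equation}\label{frozen}
\sigma_t(g)=(t/s)\,\sigma_s(g)+O(\rho).
\end{equation}
Similarly, translating an interval of length $s$ by at most $s/\Lambda$ changes its count by
\begin{equation}\label{shift}
O\big(ns^2/\Lambda+\sqrt{nsL/\Lambda}+L\big)=o(h).
\end{equation}

By Proposition \ref{seed}, $\theta_1(\tau)$ has a cut in any fixed neighbourhood of $v$. Follow this cut, replacing the current cut by its successor whenever it dies.

\emph{Claim. Let $g_0,\dots,g_m$ be the cuts followed from a grid time $s$ to a time $t\leq(1+\eta)s$, and suppose that they lie in $I$. Then $\sigma_s(g_m)\leq\sigma_s(g_0)+h$.}

Let $\Gamma$ be the convex hull of these gaps and let $M$ be the maximum of $\sigma_s$ over all the gaps in $\Gamma$. Apply Lemma \ref{descent} a) and b) at the death of $g_i$, and then \eqref{frozen}. We get
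\[\sigma_s(g)\leq\sigma_s(g_i)+O(\rho)\]
for $g=g_{i+1}$ and for every gap $g$ between $g_i$ and $g_{i+1}$. Thus the sequence $\sigma_s(g_i)$ rises by at most $O(\rho)$ at each step, and its maximum is at least $M-O(\rho)$.

Suppose that $M>\sigma_s(g_0)+h$. Then at least $ch/\rho=cL^{15/2}$ of the $g_i$ satisfy $\sigma_s(g_i)\geq M-h$. By \eqref{shift}, the position of each of them lies in a window with at least $M-h-o(h)$ points. These windows are distinct by Proposition \ref{structure} c), since the $g_i$ are distinct cuts of $\theta_1(s)$. On the other hand, a window which meets $\Gamma$ contains a gap of $\Gamma$ after a translation by $O(L/n)$. It therefore has at most $M+o(h)$ points. So among the windows meeting $\Gamma$, at least $cL^{15/2}$ are within $2h$ of the maximum. This contradicts Lemma \ref{nearmax}, since $\Lambda L^2=O(L^6)$. The claim is proved.

By the claim and \eqref{frozen},
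\[\frac{\sigma_t(g_m)}{nt}\leq\frac{\sigma_s(g_0)+2h}{ns}\leq\frac{\sigma_s(g_0)}{ns}+2n^{-\gamma/2}.\]
Sum over the $O(L^{21})$ grid times and use \eqref{level}. As long as the cuts followed have stayed in $I$, the value of $f$ at the current cut exceeds its value at the initial cut by at most $o(1)$. If the initial neighbourhood is small enough, the current cut is therefore within $\delta$ of $v$. By \eqref{level} and (P1) it is also sheltered in $I$, by simplices at the two ends of $I$. So, if it dies, its successor exists and lies in $I$. By induction on the deaths, the process continues up to time $\tau'$ and stays within $\delta$ of $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} for $\alpha=1$]
Let $Y$ be the finite set consisting of $0$, $1$ and the zeros of $f'$. All the statements below hold whp. By Proposition \ref{nodrift}, $\theta_1(\tau')$ has a cut within $o(1)$ of each valley.

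\emph{Step 1: every cut of $\theta_1(\tau')$ is within $o(1)$ of $Y$.}
Write $t=\tau'$, fix $\delta>0$ and suppose that a cut $g=(p,q)$ is at distance at least $\delta$ from $Y$. By symmetry we may assume that $f'\geq c$ near $p$. Let $v$ be the last valley before $p$, or $0$ if there is none. Then $f$ increases on $[v,p]$, and the block $A$ on the left of $g$ lies in $[v-o(1),p]$. By (P1),
\[\sigma_t(g)-m_t(A)\geq n\int_p^{p+t}f-n\int_{p-t}^pf-O(\sqrt{ntL})\geq cnt^2-O(\sqrt{ntL}).\]
This is positive because $nt^2=\sqrt{nt}\,L^{3/2}$, contradicting Proposition \ref{structure} b).

\emph{Step 2: a cut remains within $o(1)$ of each valley $v$ up to time $t_*$.}
Let $I=[x_-,x_+]$ be an interval around $v$ with $I\cap Y=\{v\}$. By Step 1, from time $\tau'$ on every cut $g$ in $I$ is within $o(1)$ of $v$. Hence $\sigma_t(g)\leq nt(f(v)+Ct+o(1))$. At the ends of $I$ there are simplices of dimension at least $nt(f(x_\pm)-Ct-o(1))$. If $t_*$ is small, $g$ is thus sheltered in $I$ for all $t\in[\tau',t_*]$. By Lemma \ref{descent}, $I$ contains a cut at all these times.

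\emph{Step 3: at a fixed time $t\in(0,t_*]$ there are no other cuts.}
We may assume that $t_*$ is less than the distance between any two points of $Y$. By Proposition \ref{structure} c), there is at most one cut within $o(1)$ of each point of $Y$, and there is none near $0$ or $1$.

Suppose that there is a cut $g$ within $o(1)$ of a point $x\in Y\cap(0,1)$ which is not a valley. By symmetry, $f$ increases on $[v,x]$, where $v$ is the last valley before $x$, or $0$. By Step 2 the block $A$ on the left of $g$ lies in $[v-o(1),x+o(1)]$. For every small fixed $u>0$,
\[\frac{m_t(A)}n\leq\int_{x-t}^xf+o(1),\qquad \frac{\sigma_t(g)}n\geq\int_{x-t+u}^{x+u}f-o(1).\]
Since $f(x)>f(x-t)$, the second integral is larger than the first for small $u$. This contradicts Proposition \ref{structure} b).
\end{proof}

\section{Discussion}\label{discussion}

The unchaining theorems of \cite{M1} concern blocks joined by one edge or by one path of small blocks. For random samples on the line, Theorem \ref{main} extends the separation to every valley of depth greater than $\alpha$ and shows that it extends no further. The additional step of $SL^*(\alpha)$ has no effect in this setting. The randomness is essential, as Example \ref{quantiles} shows.

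We have not treated valleys of depth exactly $\alpha$. The hypothesis that the valleys have different values was used only for $\alpha\geq2$. All the proofs depend on the order of the line through Lemma \ref{descent}, and they say nothing about higher dimensions.

Finally, Corollary \ref{height2} is sharp, but Corollary \ref{height1} is only a lower bound, with a very small exponent $\gamma$. We do not know whether the height of the $SL(1)$ dendrogram of a uniform sample tends to zero.

\end{document}
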